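# The Price of Unknown Action Similarity in Multi-Task Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-task Gaussian process bandit transfers learning across its $N$ actions through a similarity matrix. Standard guarantees take this matrix as given, whereas in applications it is estimated while trading. We study the cost of not knowing it when the context kernel is known, the signal variance does not exceed the noise variance, and contexts may depend arbitrarily on past actions and rewards.

Suppose rewards are linear in $m$ features on each of $S$ cells of the context space. In stationary markets, we give a policy whose expected regret is within a factor $O(\sqrt{\min\{m,N\}})$ of the usual bound for the worst candidate matrix, plus a remainder. The remainder is exponential in $m$, but grows only as $S^{1/3}\sqrt T+S$ up to logarithms. The factor is optimal up to a logarithm for $m\ge4$, matrices of fixed rank at least two, sufficiently many independent cells, and a low signal-to-noise ratio. For Matérn kernels whose smoothness exceeds the dimension, the factor is bounded independently of $N$ at long horizons, even with a bounded number of unobserved regime changes. The policy is not computationally efficient.

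**Keywords:** Gaussian processes, contextual bandits, transfer learning, unknown prior, endogenous contexts, algorithmic trading

## 1 Introduction

The tactical layer of an execution algorithm chooses among many related actions, such as the depths at which to post a limit order. Each child order reveals a noisy reward for one action only, so there is much to gain from pooling observations. Cartea, Drissi and Palmari (2025) do this with a multi-task Gaussian process (MTGP), whose covariance is the product of a kernel on market features and a similarity matrix on actions. They estimate the matrix online, with the aim of sharing information within clusters of similar actions, and they place no assumption on the dynamics of the features.

Their regret analysis, however, assumes that the matrix is known. This leaves open whether the gain from transfer survives when the similarity must be learned. In this paper, we show that the answer is governed by the number $m$ of features in which rewards are locally linear.

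Our first result is a lower bound (Theorem 1). Let rewards be linear in $m$ signals, with coefficients that depend on a market state through an arbitrary kernel on a finite set. A market can present only those signals for which none of several candidate models forecasts a nonzero reward. At a low signal-to-noise ratio, the data then fail to separate these models. If $m\ge4N$, every policy incurs, up to logarithms, the regret bound for $N$ unrelated actions, although the actions form just two clusters.

Our main result limits how much a market can hide in this way (Theorem 2). Let rewards be linear in $m$ features on each of $S$ cells, and let the matrix belong to any given set of correlation matrices. In stationary markets, one policy has expected regret of order

$$\sqrt{\min\{m,N\}\,\beta\,T\,\gamma_T}\;+\;N^{O(m)}\big(S^{1/3}\sqrt T+S\big)\,\mathrm{polylog}(ST).$$

Here $\gamma_T$ is the largest information gain of a *single* candidate matrix, and $\beta$ is the usual logarithmic exploration parameter. The proof rests on an occupation-time estimate for matrix martingales. Candidate models that disagree about their uncertainty in more than $m$ directions cannot keep agreeing about their forecasts, whichever features the market presents.

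We give two applications. With many independent market states, $m\ge4$, fixed rank at least two, and a low signal-to-noise ratio, the price of unknown similarity is $\sqrt{\min\{m,N\}}$ up to a logarithm (Corollary 1). For Matérn kernels with smoothness $\nu$ above the dimension $d$, the bound for known similarity is retained at long horizons, in probability, up to a factor that depends only on $\nu$, $d$ and the confidence level (Corollary 2). The second result allows a bounded number of unobserved change points, at which the rewards are redrawn and the similarity may change.

**Literature review.** The product covariance is due to Bonilla et al. (2007). Regret bounds for a known kernel are in Srinivas et al. (2010), Krause and Ong (2011), and Russo and Van Roy (2014). Deshmukh et al. (2017) quantify the gain from a given low-rank similarity. For unknown hyper-parameters, Berkenkamp et al. (2019) gradually enlarge the function class, and Ziomek et al. (2025) eliminate priors from a finite list at a cost polynomial in its length. General methods (Foster and Rakhlin, 2020; Zhang, 2022) depend logarithmically on the number of models, but their finite-action bounds carry a factor $\sqrt N$. Theorem 2 replaces this factor by $\sqrt{\min\{m,N\}}$ in the leading term, and Theorem 1 shows that it cannot be removed.

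Hamidi et al. (2019), Lee et al. (2023), and Jedra et al. (2024) learn low-rank or cluster structure from i.i.d. contexts; see also Lu and Zhang (2026) on clusters. Their guarantees hold for each fixed reward matrix. Ours average over the Gaussian process draw, but allow the contexts to react to the data. Lattimore (2023) and Jin (2026) prove other lower bounds that exploit adaptively chosen covariates.

Several of our tools are borrowed. Optimistic exponential weights and the decoupling inequality follow Zhang (2022), and the likelihood argument follows Zhang (2006). We use the optimal design argument of Kiefer and Wolfowitz (1960), and the fact that nearly diagonal matrices have high rank (see Alon, 2009). The occupation-time estimate is modelled on Tanaka's formula (see Revuz and Yor, 1999), with the nuclear norm in place of the absolute value.

Section 2 sets out the model. Section 3 gives the lower bound, and Section 4 gives the policy and its regret. Section 5 treats the two applications. Proofs are in the appendices.

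## 2 The tactical layer with unknown similarity

Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Rewards, regimes and features

There are $N\ge2$ actions and $T\ge2$ rounds. In round $t$, the agent observes a context $x_t\in\mathcal X$, selects an action $a_t$, and receives $y_t=f_t(a_t,x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. Her regret is

$$R(T)=\sum_{t=1}^T\Big(\max_a f_t(a,x_t)-f_t(a_t,x_t)\Big).$$

She knows a kernel $k$ on $\mathcal X$ with $k(x,x)\le\rho^2\le1$. She also knows a set $\mathbb K$ of $N\times N$ correlation matrices, for example those of rank at most $r$. We write $K\otimes k$ for the kernel $K_{aa'}\,k(x,x')$.

A *scenario* $H$ consists of a partition of $\{1,\dots,T\}$ into at most $\ell\le T$ intervals, called regimes, and a matrix $K\in\mathbb K$ for each regime. Within a regime, $f_t$ is a fixed draw from $\mathcal{GP}(0,K\otimes k)$. Draws are independent across regimes. The agent knows the bound $\ell$ but not the scenario. The market is *stationary* if $\ell=1$.

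A *feature rule* specifies the law of each $x_t$ as a measurable function of the history $(x_u,a_u,y_u)_{u<t}$. The rule is arbitrary and unknown to the agent. It has no access to the reward functions other than through the history.

Let $\mathcal F_t$ be generated by the history before round $t$ and by $x_t$. Under scenario $H$, the law of $f_t$ given $\mathcal F_t$ is the usual Gaussian posterior based on the observations in the current regime. We denote its mean and variance at $(a,x_t)$ by $\mu_t^H(a)$ and $v_t^H(a)=\sigma_t^H(a)^2$. Expectations include the draw of the reward functions.

### 2.2 The benchmark with known similarity

The information gain of a kernel $\kappa$ is $\gamma_n(\kappa)=\sup\frac12\log\det(I+G)$, where $G$ ranges over the Gram matrices of $n$ points. Set

$$\gamma_n=\sup_{K\in\mathbb K}\gamma_n(K\otimes k).$$

If all matrices in $\mathbb K$ have rank at most $r$, then $\gamma_n\le r\,\gamma_n(k)$ for every $N$; see Lemma 1. This is the gain from transfer.

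For $\beta\ge1$, define the upper confidence bound (UCB) $U_t^H(a)=\mu_t^H(a)+\sqrt\beta\,\sigma_t^H(a)$. A standard Gaussian $\xi$ satisfies $\mathbb E(\xi-\sqrt\beta)_+\le e^{-\beta/2}$. Hence, under $H$,

$$\mathbb E\big[\max_a f_t(a,x_t)\mid\mathcal F_t\big]\le\max_aU_t^H(a)+N\rho\,e^{-\beta/2}.\tag{1}$$

By (1) and Lemma 1, an agent who knows $H$ and maximises $U_t^H$ obtains the standard bound

$$\mathbb E\,R(T)\le\sqrt{3\,\beta\,\ell\,T\gamma_T}+N\rho\,Te^{-\beta/2}.\tag{2}$$

### 2.3 Local dimension

**Assumption 1.** *There are maps $z:\mathcal X\to\{1,\dots,S\}$ and $s:\mathcal X\to\mathbb R^m$ with $|s(x)|\le1$, and jointly Gaussian centred vectors $\theta_1,\dots,\theta_S\in\mathbb R^m$ with $\mathrm{Cov}(\theta_z)\preceq I$, such that $k$ is the covariance of $x\mapsto\langle\theta_{z(x)},s(x)\rangle$.*

We call $z(x)$ the cell of $x$. The dependence between cells is unrestricted. Within a regime, we can write $f(a,x)=\langle\theta_{a,z(x)},s(x)\rangle$ with $\mathrm{Cov}(\theta_{a,z},\theta_{a',z'})=K_{aa'}\mathrm{Cov}(\theta_z,\theta_{z'})$.

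Every kernel on $S$ contexts with variance at most one satisfies Assumption 1 with $m=1$. A second example is

$$k\big((z,s),(z',s')\big)=k_0(z,z')\,\langle s,s'\rangle,\tag{3}$$

where $z\in\{1,\dots,S\}$ is a market state, $k_0$ is any kernel with $k_0(z,z)\le\rho^2$, and $s$ is a unit vector of $m$ signals. Matérn kernels satisfy the assumption approximately, with $s$ built from local derivatives; see Section 5.2.

## 3 Regret when features react to rewards

Let $K^{(0)}$ be the matrix of ones, under which all actions are identical. For $j\ge1$, let $K^{(j)}$ be the correlation matrix of rank two under which action $j$ is independent of the others, and the others are identical. Let $\mathbb P_j$ be the law of the history in a stationary market with matrix $K^{(j)}$.

**Theorem 1.** *Let $k$ be as in (3), let $1\le n\le\min\{N,m/4\}$, and assume that*

$$\sum_{i=1}^T\big(\gamma_i(k)/i\big)^2\le\frac1{72}.\tag{4}$$

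*There is a feature rule such that the following holds for every policy. First, the total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/4$ for $j=1,\dots,n$. Second,*

$$\frac1n\sum_{j=1}^n\mathbb E_j\,R(T)\ \ge\ \frac1{22}\sqrt{\frac{T\,\gamma_T(I_n\otimes k)}{1+\log(1+T)}}.\tag{5}$$

For a proof, see Appendix B.1. Condition (4) asks for a low signal-to-noise ratio per observation. It holds for all horizons at once if $\rho^2\le1/(72\,mS)$; see (17). In that case, however long the agent trades, neither the marginal likelihood nor any other statistic reliably separates $K^{(0)}$ from $K^{(j)}$.

The kernel $I_n\otimes k$ in (5) describes $n$ unrelated actions. If $m\ge4N$, we may take $n=N$. An agent who knows the matrix then pays for two reward functions, while an agent who must learn it pays for $N$.

## 4 Learning the similarity in regime-switching markets

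### 4.1 The algorithm

The algorithm draws a scenario from a weighted likelihood ratio confidence set and plays its UCB action. A scenario gains weight when it claims that the agent is forgoing reward. It loses weight when it is uncertain about the actions she plays.

Let $\mathbb K_0$ be a maximal subset of $\mathbb K$ whose square roots are $\epsilon$-separated in Frobenius norm, where $\epsilon=1/(T^3NSm)$. Let $\mathcal H$ be the finite set of scenarios with matrices in $\mathbb K_0$. For $H\in\mathcal H$, let $L_t(H)$ be the product over $u\le t$ of the $\mathcal N(\mu_u^H(a_u),1+v_u^H(a_u))$ densities at $y_u$. Let $\hat\theta_t^H(a,z)$ and $\Sigma_t^H(a,z)$ be the posterior mean and covariance of $\theta_{a,z}$ at the start of round $t$.

Fix an integer $J\ge1$ and split the horizon into at most $J$ consecutive blocks of length at most $\lceil T/J\rceil$. A scenario is *young* in round $t$ if its current regime began after the first round of the current block. Otherwise it is *old*. Write $\bar m=\min\{m,N\}$ and choose

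$$\Gamma\ge\max\big\{1,\ \ell\gamma_T+(\ell-1)N\gamma_{\lceil T/J\rceil}\big\}.\tag{6}$$

With a sufficiently large absolute constant $C_0$, set

$$h=m+\log|\mathcal H|+4\log(2NST),\qquad\eta=\sqrt{\bar m\beta T/\Gamma},$$

$$B=\sqrt\beta\,(NJ)^{C_0m}\,\ell\,h^{3/2}\big(S^{1/3}\sqrt T+S\big),\qquad\lambda=\frac1{40B}.$$

**Algorithm 1.** Start with $\mathcal H_1=\mathcal H$ and uniform weights $w_1$. In round $t$:

1. Observe $x_t$. For $H\in\mathcal H_t$, let $a_t^H$ maximise $U_t^H$. Set $p_t(a)=w_t\{H:a_t^H=a\}$.
2. Draw $a_t\sim p_t$ and observe $y_t$.
3. For $H\in\mathcal H_t$, compute
$$r_t^H=U_t^H(a_t^H)-\sum_ap_t(a)\mu_t^H(a),\qquad q_t^H=N^{\mathbb 1\{H\text{ young}\}}\sum_ap_t(a)v_t^H(a).$$
4. Let $\mathcal H_{t+1}$ consist of those $H\in\mathcal H_t$ for which
$$L_t(H)\ge e^{-h}\max_{H'\in\mathcal H}L_t(H')\qquad\text{and}\qquad\max_{a,z}|\hat\theta^H_{t+1}(a,z)|\le2\sqrt h.$$
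5. Set $w_{t+1}(H)\propto w_t(H)\exp\{\lambda(r_t^H-\eta q_t^H)\}$ on $\mathcal H_{t+1}$, and zero elsewhere.

If the confidence set becomes empty, the algorithm plays arbitrarily from then on.

### 4.2 Regret

**Theorem 2.** *Let Assumption 1 hold and let $\beta\ge1$. For every scenario and every feature rule, Algorithm 1 satisfies*

$$\mathbb E\,R(T)\le C\sqrt{\bar m\,\beta\,T\,\Gamma}+N\rho\,Te^{-\beta/2}+\sqrt\beta\,(NJ)^{Cm}\ell^4\log^3(2ST)\big(S^{1/3}\sqrt T+S\big).\tag{7}$$

*In a stationary market, one may take $J=1$ and $\Gamma=\max\{1,\gamma_T\}$.*

The proof is in Appendix B.2. In a stationary market, the first term is $C\sqrt{\bar m}$ times that of the benchmark (2). The second term is at most one for $\beta=2\log(NT)$. The number of candidate scenarios affects only the third term. For fixed $N$, $m$, $\ell$ and $J$, this term is of lower order once $\Gamma$ exceeds $S^{2/3}+S^2/T$ by a sufficient power of $\log(2ST)$.

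To see why $m$ appears, suppose that $2m$ scenarios each regard a different action as unexplored. Within a cell, their forecast errors are linear in $s$, so they form a $2m\times m$ matrix $Z$. The likelihood ratio test discards these scenarios unless the market chooses $s$ with $Zs\approx0$. But the agent randomises over their actions, so noise enters $Z$ in more directions than its $m$ columns can span. Each such round raises the expected nuclear norm of $Z$ by a large amount, and the total increase is bounded. Hence such rounds are rare.

## 5 Applications

### 5.1 Example one: linear signals in many market states

Consider a stationary market with kernel (3) and $k_0(z,z')=\rho^2\mathbb 1\{z=z'\}$. Let $\mathbb K$ be the set of correlation matrices of rank at most $r$. Define

$$\mathcal R_{\rm known}=\sup_{K}\ \inf_{\rm policy}\ \sup_{\rm rule}\mathbb E\,R(T),\qquad\mathcal R_{\rm unknown}=\inf_{\rm policy}\ \sup_{K}\ \sup_{\rm rule}\mathbb E\,R(T).$$

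**Corollary 1.** *Let $m\ge4$, $r\ge2$, $\rho^2\le1/(72\,mS)$, $\vartheta:=T\rho^2/(NmS)\ge1$, and $S\ge N^{Cm}\log^{18}T$. Then*

$$c\sqrt{mST}\le\mathcal R_{\rm known}\le C\log(N\vartheta)\sqrt{r\,mST},$$

$$c\sqrt{\bar m\,mST}\le\mathcal R_{\rm unknown}\le C\log(N\vartheta)\sqrt{r\,\bar m\,mST}.$$

For a proof, see Appendix B.3. The conditions hold, for instance, when $N$, $m$ and $\vartheta$ are fixed, $\rho^2=1/(72\,mS)$, and $S$ is large. For fixed rank, the ratio of the two minimax regrets is $\sqrt{\min\{m,N\}}$ up to a factor $C\log(N\vartheta)$. It grows with the number of actions until that number reaches the order of the number of signals.

### 5.2 Example two: Matérn kernels with regime shifts

Let $k$ be a Matérn kernel on $[0,1]^d$ with smoothness $\nu$ and variance at most one. Its information gain satisfies $\gamma_n(k)\le n^{\alpha+o(1)}$, where $\alpha=d/(2\nu+d)$; see Vakili et al. (2021). Set

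$$\bar\gamma_T=\max\{\gamma_T,T^\alpha\},\qquad m=\binom{\lceil\nu\rceil-1+d}{d}.$$

**Corollary 2.** *Let $\nu>d$, and fix $k$, $N$, $\ell$, $\mathbb K$ and $\delta\in(0,1)$. For all sufficiently large $T$, there is a policy such that, for every scenario and every feature rule, with probability at least $1-\delta$,*

$$R(T)\le C\,\delta^{-1}\sqrt{m\,\ell\,T\,\bar\gamma_T\log T}.$$

The proof is in Appendix B.4. The policy is Algorithm 1 applied to a local approximation of $k$. For matrices of rank at most $r$, the bound is at most $\sqrt{r\ell}\,T^{(1+\alpha)/2+o(1)}$, and $N$ affects only how large $T$ must be.

This is the order of the leading term in Theorem 4 of Cartea, Drissi and Palmari (2025). That theorem assumes a known similarity matrix and a uniform lower bound on the detectability of changes. Corollary 2 needs neither, although it uses a known bound on the number of regimes. We do not claim that the rate is minimax optimal for Matérn kernels.

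## 6 Conclusion

When features react to past rewards, the benefit of learning the similarity between actions depends on the local dimension of the reward functions. With many signals and a low signal-to-noise ratio, the benefit can vanish. With few local features and many cells, a leading-order guarantee close to that for known similarity is attainable.

Several questions remain open. Algorithm 1 enumerates scenarios, and its remainder is exponential in $m$. The remainder also dominates when the information gain is polylogarithmic, as for the squared exponential kernel on a fixed domain. Finally, the bounds of Corollary 1 differ by a factor $\sqrt r$, in addition to the logarithm.

## A Preliminary results

The first two lemmas are standard.

**Lemma 1.** *Let $\kappa$ be a kernel with variance at most one.*

*(i) Along any sequence of observation points, let $v_t$ be the posterior variance at the $t$-th point given the earlier observations. Any $n$ of the $v_t$ sum to at most $3\gamma_n(\kappa)$.*

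*(ii) For a correlation matrix $K$, we have $\gamma_n(k)\le\gamma_n(K\otimes k)\le\mathrm{rank}(K)\,\gamma_n(k)$.*

*(iii) If $\kappa$ has a $D$-dimensional feature map of norm at most $\rho$, then $\gamma_n(\kappa)\le\frac D2\log(1+n\rho^2/D)$.*

*Proof.* (i) Deleting the other observations increases the selected variances. After deletion, $\frac12\sum\log(1+v_t)=\frac12\log\det(I+G)$. Now use $v\le\frac32\log(1+v)$ on $[0,1]$.

(ii) For the first inequality, use a single action. For the second, a Gram matrix of $K\otimes k$ is a sum of $\mathrm{rank}(K)$ matrices $DGD$, where $G$ is a Gram matrix of $k$ and $D$ is diagonal with entries in $[-1,1]$. The function $\log\det(I+\cdot)$ is subadditive on positive semi-definite matrices, and $\det(I+DGD)\le\det(I+G)$.

(iii) Apply Jensen's inequality to the eigenvalues. ∎

**Lemma 2.** *Fix a policy, a feature rule, and two deterministic sequences of reward functions that differ by at most $\epsilon$ everywhere. The two laws of the history are within $\epsilon\sqrt T/2$ in total variation. The two regrets of any given history differ by at most $2T\epsilon$.*

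*Proof.* The Kullback–Leibler divergence is at most $T\epsilon^2/2$, and Pinsker's inequality applies. The second claim is immediate. ∎

The next lemma measures the curvature of the nuclear norm $\|Z\|_*=\mathrm{Tr}\,(Z^\top Z)^{1/2}$ near singular matrices.

**Lemma 3.** *Let $Z$ and $M$ be matrices of the same size, and let $e$ be a unit vector. Suppose that $Me$ is at distance at least $b>0$ from the column space of $Z$. Then*

$$\tfrac12\big(\|Z+M\|_*+\|Z-M\|_*\big)-\|Z\|_*\ \ge\ \frac{b^2}{2(|Ze|+b)}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the column space of $Z$, and let $E=(I-\Pi)M$. The right side increases with $b$, so we may assume $b=|Ee|$.

The orthogonal matrix $2\Pi-I$ maps $Z-M$ to $Z-\Pi M+E$. The average of this matrix and $Z+M$ is $Z+E$. By convexity, the left side is at least $\|Z+E\|_*-\|Z\|_*$.

Since $Z^\top E=0$, we have $(Z+E)^\top(Z+E)=Z^\top Z+E^\top E$. For $\epsilon>0$, put $G=Z^\top Z+E^\top E+\epsilon I$. Concavity of the trace of the square root gives

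$$\mathrm{Tr}\,G^{1/2}-\mathrm{Tr}\,(Z^\top Z+\epsilon I)^{1/2}\ge\tfrac12\mathrm{Tr}\,(G^{-1/2}E^\top E).$$

By Cauchy–Schwarz, $G^{-1/2}\succeq ee^\top/(e^\top G^{1/2}e)$ and $e^\top G^{1/2}e\le(e^\top Ge)^{1/2}$. The right side of the last display is therefore at least $b^2/(2\sqrt{|Ze|^2+b^2+\epsilon})$. Let $\epsilon\to0$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**The feature rule.** Write $k_0(z,z')=\langle\phi(z),\phi(z')\rangle$ and put $\tau=T/(nm)$. Let $\pi$ be a distribution on states that maximises $\log\det(I+\tau\Sigma)$, where $\Sigma=\sum_z\pi(z)\phi(z)\phi(z)^\top$. Put $A=(I+\tau\Sigma)^{-1}$ and $\omega=\mathrm{Tr}(A\Sigma)$. The first-order conditions give $\phi(z)^\top A\phi(z)=\omega$ on the support of $\pi$. We may assume $k_0\ne0$, so that $\omega>0$.

In round $t$, draw $z_t\sim\pi$. There is one distinct reward function under $K^{(0)}$, and there are two under each of $K^{(1)},\dots,K^{(n)}$. Their $2n+1$ posterior means at $(z_t,s)$ are linear in $s$. They therefore vanish together on a subspace of dimension at least $m-2n-1\ge m/4$. Draw $s_t$ uniformly from the unit sphere of this subspace. The rule uses only the history.

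**The laws are close.** For $0\le j\le n$, the law of $y_t$ given $\mathcal F_t$ and $a_t$ under $K^{(j)}$ is $\mathcal N(0,1+v_t^j)$, where $v_t^j$ is the posterior variance at $(a_t,x_t)$. We have $0\le v_t^0\le v_t^j$, because $K^{(0)}$ pools all observations. The inequality $\log x\ge1-1/x$ gives

$$\mathrm{KL}\big(\mathcal N(0,1+v_t^0)\,\|\,\mathcal N(0,1+v_t^j)\big)\le\tfrac12(v_t^j-v_t^0)^2\le\tfrac12(v_t^j)^2.$$

For $j\ge1$, the numbers $v_t^j$ are the successive variances of two separate Gaussian processes with kernel $k$. By Lemma 1(i), the $i$-th largest variance for each process is at most $3\gamma_i(k)/i$. Thus (4) and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le9/72$. Pinsker's inequality proves the first claim.

Let $E_j$ be the event that action $j$ is played at most $2T/n$ times. At least half of $E_1,\dots,E_n$ occur on every history. Hence

$$\frac1n\sum_{j=1}^n\mathbb P_j(E_j)\ge\frac12-\frac14=\frac14.\tag{8}$$

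**Uncertainty causes regret.** Under $K^{(j)}$, the two distinct rewards at $x_t$ are conditionally independent and centred. The conditional expected regret in round $t$ is therefore at least $\sqrt{v/(2\pi)}\ge0.398\sqrt v$, where $v$ is the posterior variance of action $j$ at $x_t$.

Fix a history in which action $j$ has been played at most $2T/n=2m\tau$ times. Let $\varphi_u=\phi(z_u)\otimes s_u$ be the feature vectors of those rounds, let $\varphi=\phi(z_t)\otimes s_t$, and let $g=A\phi(z_t)\otimes s_t$. By Cauchy–Schwarz,

$$v=\varphi^\top\Big(I+\sum_u\varphi_u\varphi_u^\top\Big)^{-1}\varphi\ \ge\ \frac{\langle g,\varphi\rangle^2}{|g|^2+\sum_u\langle g,\varphi_u\rangle^2}.$$

Here $\langle g,\varphi\rangle=\omega$ and $|g|^2\le\omega$. Average first over $s_t$ and then over $z_t$, and use $A\Sigma A\preceq A/\tau$, to obtain

$$\mathbb E\langle g,\varphi_u\rangle^2\le\frac4m\,\phi(z_u)^\top A\Sigma A\,\phi(z_u)\le\frac{4\omega}{m\tau}.$$

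The denominator thus has mean at most $9\omega$, and Jensen's inequality gives $\mathbb E\sqrt v\ge\sqrt\omega/3$. Together with (8), this yields

$$\frac1n\sum_{j=1}^n\mathbb E_j\,R(T)\ge\frac{T\sqrt\omega}{31}.\tag{9}$$

**Comparison with the information gain.** The features of $I_n\otimes k$ split into $nm$ blocks, one for each action and signal. Fischer's determinant inequality and the concavity of $\log\det$ give

$$\gamma_T(I_n\otimes k)\le\frac{nm}2\log\det(I+\tau\Sigma).$$

For $0\le x\le T$, we have $\log(1+x)\le\frac x{1+x}(1+\log(1+T))$. Apply this to the eigenvalues of $\tau\Sigma$ to get $\gamma_T(I_n\otimes k)\le\frac12T\omega\,(1+\log(1+T))$. Substitution in (9) proves (5). ∎

### B.2 Proof of Theorem 2

**Step 1: a finite set of scenarios.** In each regime, write $f=K^{1/2}g$, where $g$ is a vector of $N$ independent $\mathcal{GP}(0,k)$ draws. Let $\zeta$ be the supremum of $|g(x)|$ over contexts and regimes. Then $|f_t|\le\zeta$, and $\mathbb E\zeta^2\le TNSm$ by Assumption 1.

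Replacing each $K$ by its nearest element of $\mathbb K_0$ moves the rewards by at most $\epsilon\zeta$. By Lemma 2, the expected regret changes by at most $2T\epsilon\,\mathbb E\zeta+T^{3/2}\epsilon\,\mathbb E\zeta^2\le3$. We may therefore assume that the true scenario, denoted by $\star$, lies in $\mathcal H$. A volume bound gives $|\mathcal H|\le T^\ell(1+2\sqrt N/\epsilon)^{\ell N^2}$, so

$$h\le C\ell N^2m\log(2NST).\tag{10}$$

**Step 2: good rounds.** Let $\Delta_t^H=\mu_t^\star(a_t)-\mu_t^H(a_t)$. Two Gaussian densities with variances at most two and means $\Delta$ apart have Hellinger affinity at most $e^{-\Delta^2/16}$. Hence, for each $H$, both

$$\frac{L_t(H)}{L_t(\star)}\qquad\text{and}\qquad\sqrt{\frac{L_t(H)}{L_t(\star)}}\,\exp\Big(\frac1{16}\sum_{u\le t}(\Delta_u^H)^2\Big)$$

are nonnegative supermartingales that start at one.

Call round $t$ *good* if none of these processes exceeded $e^h$ before round $t$, and $|\hat\theta_u^\star(a,z)|\le2\sqrt h$ for all $u\le t$, $a$ and $z$. Let $\tau$ be the last good round. Then $\{t\le\tau\}\in\mathcal F_t$, and $\star\in\mathcal H_t$ for $t\le\tau$.

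Within a regime, $\exp(|\hat\theta_t^\star(a,z)|^2/4)$ is a submartingale with mean at most $2^{m/2}$. The maximal inequalities of Ville and Doob give $\mathbb P(\tau<T)\le(2|\mathcal H|+\ell NS2^{m/2})e^{-h}$. The expected regret after $\tau$ is thus at most $2T\sqrt{\mathbb E\zeta^2\,\mathbb P(\tau<T)}\le2$. With (1), we obtain

$$\mathbb E\,R(T)\le X^\star+N\rho\,Te^{-\beta/2}+2,\qquad X^\star=\mathbb E\sum_{t\le\tau}r_t^\star.\tag{11}$$

If $t\le\tau$ and $H\in\mathcal H_t$, then $L_{t-1}(H)\ge e^{-h}L_{t-1}(\star)$. The second supermartingale then gives $\sum_{u<t}(\Delta_u^H)^2\le24h$. Also $|\Delta_t^H|\le4\sqrt h$. Therefore, on every path,

$$\sum_{t\le\tau:\ H\in\mathcal H_t}(\Delta_t^H)^2\le40h.\tag{12}$$

We write $d_t(H)=\mathbb E[(\Delta_t^H)^2\mid\mathcal F_t]=\sum_ap_t(a)\big(\mu_t^H(a)-\mu_t^\star(a)\big)^2$.

**Step 3: a dichotomy in each round.** Put $P=NJ$. Let $v_t^\circ(a)$ be the posterior variance at $x_t$ of a single $\mathcal{GP}(0,k)$, given only the earlier observations of action $a$ in the current block. Every old scenario conditions on at least these observations, and its matrix has unit diagonal. Hence $v_t^H(a)\le v_t^\circ(a)$ for old $H$. Define

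$$\psi_t^2=\frac1P\sum_ap_t(a)\,v_t^\circ(a).$$

By Lemma 1, $\mathbb E\sum_t\psi_t^2\le3\Gamma$.

Fix a good round and drop the index $t$. Write $\langle\cdot\rangle$ for the average over $H\sim w$, and put $\sigma_H=\sigma^H(a^H)$ and $\chi=\langle q^H\rangle+q^\star$. For any function $F(H,a)$, two applications of Cauchy–Schwarz give the decoupling inequality

$$\big\langle|F(H,a^H)|\big\rangle\le\sum_a\sqrt{p(a)\langle F(H,a)^2\rangle}\le\Big(N\sum_ap(a)\langle F(H,a)^2\rangle\Big)^{1/2}.\tag{13}$$

Let $\mathcal G$ be the set of old scenarios $H\in\mathcal H_t$ with

$$p(a^H)\ge P^{-2},\qquad\sigma_H>\psi,\qquad\sigma_H\ge2\sigma^\star(a^H).$$

These scenarios satisfy $\sigma_H^2\le v^\circ(a^H)\le P^3\psi^2$.

For a tuple $\mathbf H=(H_1,\dots,H_{2m})\in\mathcal G^{2m}$, put $b_i=a^{H_i}$ and define the $2m\times2m$ matrix

$$D_{ij}=\sqrt{1+v^\star(b_j)}\left(\frac{\mathrm{cov}^{H_i}(b_i,b_j)}{1+v^{H_i}(b_j)}-\frac{\mathrm{cov}^\star(b_i,b_j)}{1+v^\star(b_j)}\right).$$

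Here $\mathrm{cov}^H$ is the posterior covariance between the rewards of two actions at the current context. Call $\mathbf H$ *exposed* if it lies in $\mathcal G^{2m}$ and, for every subspace of $\mathbb R^{2m}$ of dimension at most $m$, some column of $D$ is at distance at least $\psi^2/12$ from that subspace. We claim that

$$\langle\sigma_H\rangle\le49\sqrt{\bar m\chi}+3\psi+2P^{3m+2}\,\psi\;w^{\otimes2m}\{\mathbf H\text{ exposed}\}.\tag{14}$$

If $N\le m$, this follows from (13). Assume $m<N$. The scenarios outside $\mathcal G$ contribute to $\langle\sigma_H\rangle$ as follows.

- Young scenarios contribute at most $\sqrt\chi$, by (13) and the factor $N$ in $q^H$.
- Old scenarios with $p(a^H)<P^{-2}$ contribute at most $\sum_{a:p(a)<P^{-2}}p(a)\sqrt{v^\circ(a)}\le\sqrt{NP^{-2}\cdot P\psi^2}\le\psi$.
- Scenarios with $\sigma_H\le\psi$ contribute at most $\psi$.
- Scenarios with $\sigma_H<2\sigma^\star(a^H)$ contribute at most $2\sqrt\chi$.

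It remains to bound $u=\langle\sigma_H\mathbb 1_{\mathcal G}\rangle$. We may assume $u>\max\{\psi,46\sqrt{m\chi}\}$, since (14) holds otherwise.

Draw $H_1,\dots,H_{2m}$ independently from $\tilde w(H)=w(H)\sigma_H\mathbb 1_{\mathcal G}(H)/u$. Write $\sigma_i=\sigma_{H_i}$ and $\hat D_{ij}=D_{ij}\,\sigma_i^{-3/2}\sigma_j^{-1/2}$. All variances are at most one and $v^\star(b_i)\le\sigma_i^2/4$, so $\hat D_{ii}\ge1/4$. For $i\ne j$, Cauchy–Schwarz for covariances gives

$$\hat D_{ij}^2\le\frac{4\big(v^{H_i}(b_j)+v^\star(b_j)\big)}{\sigma_i\sigma_j}.$$

Under $\tilde w\otimes\tilde w$, the right side has mean at most $4\chi/u^2$. The squared Frobenius norm of the off-diagonal part of $\hat D$ therefore has mean at most $16m^2\chi/u^2\le m/128$. With probability at least $1/2$, this part has norm at most $\sqrt m/8$.

By the Eckart–Young theorem, the diagonal part of $\hat D$ is at Frobenius distance at least $\sqrt m/4$ from the matrices of rank at most $m$. On the event above, $\hat D$ is thus at distance at least $\sqrt m/8$ from them. Since each $\sigma_i>\psi$, the matrix $D$ is at distance at least $\psi^2\sqrt m/8$ from them. As $D$ has $2m$ columns and $8\sqrt2<12$, the tuple is exposed.

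Finally, $\tilde w\le P^{3/2}w$, so $w^{\otimes2m}\{\text{exposed}\}\ge P^{-3m}/2$. Since $u\le P^{3/2}\psi$, this proves (14).

**Step 4: a fixed tuple is rarely exposed.** We show that, for every $\mathbf H\in\mathcal H^{2m}$ and every round $t_0$,

$$\mathbb E\Big[\sum_{t_0\le t\le\tau}\psi_t\,\mathbb 1\{\mathbf H\text{ exposed in round }t\}\ \Big|\ \mathcal F_{t_0}\Big]\le P^{Cm}\ell\,h^{3/2}\big(S^{1/3}\sqrt T+S\big).\tag{15}$$

Expectations in this step are conditional on $\mathcal F_{t_0}$. We consider only the good rounds $t\ge t_0$ in which all $H_i$ belong to $\mathcal H_t$. These rounds form an interval, and membership of $t$ is $\mathcal F_t$-measurable.

Fix a cell $z$ and actions $\mathbf b=(b_1,\dots,b_{2m})$. Let $Z_t$ be the $2m\times m$ matrix with rows $\hat\theta_t^{H_i}(b_i,z)-\hat\theta_t^\star(b_i,z)$. Let

$$Q_t=T^{-1}I+\sum_{i=1}^{2m}\big(\Sigma_t^{H_i}(b_i,z)+\Sigma_t^\star(b_i,z)\big),$$

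so that $T^{-1}I\preceq Q_t\preceq5mI$.

*Epochs.* Start a new epoch whenever one of $\star,H_1,\dots,H_{2m}$ begins a new regime, or when $\det Q_t$ has fallen to at most half of its value at the start of the epoch. Between regime changes, $Q_t$ is non-increasing. There are thus at most $3m\ell\,(1+m\log_2(5mT))\le9m^2\ell h$ epochs. In an epoch with initial matrix $Q$, we have $Q\preceq2Q_t$, because the eigenvalues of $Q_t^{-1/2}QQ_t^{-1/2}$ are at least one and have product at most two. Define the norm $\Phi(Z)=\|ZQ^{-1/2}\|_*$ for that epoch.

*Dynamics.* Write $y_t=\mu_t^\star(a_t)+\sqrt{1+v_t^\star(a_t)}\,\xi_t$, where $\xi_t$ is standard Gaussian and independent of $(\mathcal F_t,a_t)$. Let $\kappa_{t,i}$ be the posterior covariance under $H_i$ between $\theta_{b_i,z}$ and $f_t(a_t,x_t)$, divided by $1+v_t^{H_i}(a_t)$. Define $\kappa_{t,i}^\star$ in the same way under $\star$. The Gaussian update, taken before any change of regime, is

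$$Z_{t+1}=Z_t+\xi_tM_t+E_t.$$

The $i$-th rows of $M_t$ and $E_t$ are $\sqrt{1+v_t^\star(a_t)}\,(\kappa_{t,i}-\kappa_{t,i}^\star)$ and $\Delta_t^{H_i}\kappa_{t,i}$, respectively.

The same update reduces $Q_t$ by at least $\sum_i(\kappa_{t,i}\kappa_{t,i}^\top+\kappa_{t,i}^\star\kappa_{t,i}^{\star\top})$. Summing over the epoch gives

$$\sum_{t,i}\big(|Q^{-1/2}\kappa_{t,i}|^2+|Q^{-1/2}\kappa_{t,i}^\star|^2\big)\le m.$$

With Cauchy–Schwarz and (12), it follows that

$$\sum_t\|M_tQ^{-1/2}\|_F^2\le4m,\qquad\sum_t\|E_tQ^{-1/2}\|_F\le\sqrt{m\cdot80mh}\le9m\sqrt h.$$

*Total growth of the norm.* Put $g_t(z,\mathbf b)=\mathbb E[\Phi(Z_t+\xi_tM_t)-\Phi(Z_t)\mid\mathcal F_t]$, which is nonnegative by convexity. Over one epoch, the triangle inequality gives

$$\sum_t\big(\Phi(Z_t+\xi_tM_t)-\Phi(Z_t)\big)\le\Phi\Big(\sum_t\xi_tM_t\Big)+2\sum_t\Phi(E_t).$$

The epoch containing $t$ and its matrix $Q$ are $\mathcal F_t$-measurable, so the terms $\xi_tM_tQ^{-1/2}$ are martingale increments. Since $\|\cdot\|_*\le\sqrt m\,\|\cdot\|_F$, the right side has expectation at most $20m^{3/2}\sqrt h$. Let $g_t=\sum_{z,\mathbf b}g_t(z,\mathbf b)$. Summing over epochs and over pairs $(z,\mathbf b)$ gives

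$$\mathbb E\sum_tg_t\le G:=180\,m^{7/2}\ell\,h^{3/2}N^{2m}S.$$

*Growth in an exposed round.* Rounds with $\psi_t^2<1/T$ contribute at most $\sqrt T$ to (15). Suppose that $\mathbf H$ is exposed in round $t$ and $\psi_t^2\ge1/T$. Take $z=z(x_t)$, $b_i=a_t^{H_i}$ and $s=s(x_t)$. The definition of $\mathcal G$ gives

$$s^\top Qs\le2s^\top Q_ts\le7mP^3\psi_t^2,\qquad\delta_t^2:=|Z_ts|^2\le P^2\sum_id_t(H_i).$$

If $a_t=b_j$, then $M_ts$ is the $j$-th column of $D$. The column space of $Z_t$ has dimension at most $m$, so we can choose $j$ such that this column is at distance at least $\psi_t^2/12$ from it. The event $\{a_t=b_j,\ |\xi_t|\ge1\}$ has conditional probability at least $0.3P^{-2}$.

On this event, apply Lemma 3 to $Z_tQ^{-1/2}$, $\xi_tM_tQ^{-1/2}$ and $e=Q^{1/2}s/|Q^{1/2}s|$. Off this event, the increment of $\Phi$, averaged over the sign of $\xi_t$, is nonnegative. By the symmetry of $\xi_t$,

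$$g_t\ge\frac{0.3}{P^2}\cdot\frac{(\psi_t^2/12)^2}{2\sqrt{s^\top Qs}\,(\delta_t+\psi_t^2/12)}\ge\frac{\psi_t^3}{A\,(\delta_t+\psi_t^2)},\qquad A=2600\sqrt m\,P^{7/2}.$$

Consequently, $\psi_t\le2Ag_t+(2Ag_t\delta_t)^{1/3}$. By (12), the sum of $\delta_t^2$ over exposed rounds has expectation at most $80mP^2h$. Hölder's inequality with exponents $3$, $6$ and $2$ bounds the left side of (15) by

$$\sqrt T+2AG+(2AG)^{1/3}(80mP^2h)^{1/6}\sqrt T.$$

Since $P\ge2$, this proves (15).

**Step 5: averaging over moving weights.** Define

$$X=\mathbb E\sum_{t\le\tau}\langle r_t^H\rangle,\qquad Y=\mathbb E\sum_{t\le\tau}\langle q_t^H\rangle,\qquad V=\mathbb E\sum_{2\le t\le\tau}\mathrm{TV}(w_t,w_{t-1}).$$

Suppose that functions $F_t\ge0$ on $\mathcal H^j$ satisfy $\mathbb E[\sum_{t_0\le t\le\tau}F_t(\mathbf H)\mid\mathcal F_{t_0}]\le b$ for all $t_0$ and $\mathbf H$. Set $w_0=0$. Then $w_t^{\otimes j}\le\sum_{t_0\le t}(w_{t_0}^{\otimes j}-w_{t_0-1}^{\otimes j})_+$ pointwise. Each summand is $\mathcal F_{t_0}$-measurable, and for $t_0\ge2$ its mass is at most $j\,\mathrm{TV}(w_{t_0},w_{t_0-1})$. Exchanging the sums gives

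$$\mathbb E\sum_{t\le\tau}\sum_{\mathbf H}w_t^{\otimes j}(\mathbf H)F_t(\mathbf H)\le b\,(1+jV).$$

We apply this to (12) with $j=1$, and to (15) with $j=2m$.

Let $\bar\mu=\langle\mu^H\rangle$. The variance of $\mu^H(a)$ under $w$ is at most its mean squared distance from $\mu^\star(a)$. Hence, by (13),

$$\langle r^H\rangle=\sqrt\beta\,\langle\sigma_H\rangle+\big\langle\mu^H(a^H)-\bar\mu(a^H)\big\rangle\le\sqrt\beta\,\langle\sigma_H\rangle+\sqrt{N\langle d(H)\rangle}.$$

The true scenario is young for at most $\lceil T/J\rceil$ rounds after each change. Lemma 1(i) and (6) therefore give $\mathbb E\sum_{t\le\tau}q_t^\star\le3\Gamma$. Now insert (14), sum over good rounds, and use Cauchy–Schwarz. If $C_0$ is large enough,

$$X\le49\sqrt{\bar m\beta T(Y+3\Gamma)}+3\sqrt{3\beta T\Gamma}+B(1+V).$$

Put $\Lambda=\sqrt{\bar m\beta T\Gamma}=\eta\Gamma$. Then $\bar m\beta TY=\Lambda\eta Y$, and the inequality of arithmetic and geometric means gives

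$$X\le\frac{\eta Y}{16}+C\Lambda+B(1+V).\tag{16}$$

**Step 6: exponential weights.** We have $0\le r_t^H\le\sqrt\beta+4\sqrt h$ and $0\le\eta q_t^H\le N\sqrt{m\beta T}$. Thus $\lambda r_t^H$ and $\lambda\eta q_t^H$ lie in $[0,1]$. For $x,y\in[0,1]$,

$$e^{x-y}-1\le2x-y/2,\qquad|e^{x-y}-1|\le2(x+y).$$

Split each update into a reweighting followed by a removal of scenarios. Let $\mathcal E$ be the expected sum, over $t<\tau$, of the normalised mass removed. The true scenario starts with weight at least $e^{-h}$, and its weight after the reweighting in round $\tau$ is at most one. Take logarithms, use the first inequality above, and take expectations. This gives

$$X^\star+\frac{\eta Y}2+\frac{\mathcal E}\lambda\ \le\ W:=2X+3\Lambda+\frac h\lambda.$$

By the second inequality, each reweighting moves the weights by at most $2\lambda\langle r_t^H+\eta q_t^H\rangle$ in total variation. Hence $V\le2\lambda(X+\eta Y)+\mathcal E\le5\lambda W$.

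Substitute these bounds in (16) and use $\lambda=1/(40B)$. We get $X\le W/4+C\Lambda+B$, and therefore $W\le W/2+C\Lambda+42hB$. Since $W$ is finite,

$$X^\star\le W\le C\Lambda+84hB.$$

Together with (10), (11) and Step 1, this proves (7). ∎

### B.3 Proof of Corollary 1

Any kernel of the form (3) has an $mS$-dimensional feature map of norm at most $\rho$. By Lemma 1(iii) and comparison with an integral,

$$\sum_{i\ge1}\Big(\frac{\gamma_i(k)}i\Big)^2\le\frac{mS\rho^2}4\int_0^\infty\frac{\log^2(1+u)}{u^2}\,du\le mS\rho^2,\tag{17}$$

because the integral is less than $3.3$. Thus (4) holds.

In Appendix B.1, the optimal distribution on states is now uniform. For $n\le N$, since $\vartheta\ge1$,

$$\omega=\frac{\rho^2}{1+T\rho^2/(nmS)}\ge\frac{nmS}{2T}.$$

By (9), the average regret is at least $\sqrt{nmST}/44$. Take $n=1$ for $\mathcal R_{\rm known}$, and $n=\min\{N,\lfloor m/4\rfloor\}\ge\bar m/8$ for $\mathcal R_{\rm unknown}$.

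For the upper bounds, Lemma 1(iii) gives $\gamma_T\le\frac12rmS\log(1+N\vartheta)$. Take $\beta=2\log(N^2\vartheta)$, so that $N\rho Te^{-\beta/2}\le\sqrt{mST}$. The bound on $\mathcal R_{\rm known}$ follows from (2). For $\mathcal R_{\rm unknown}$, use (7) with $\ell=J=1$. The assumptions imply $T\ge S^2$. Since also $S\ge N^{Cm}\log^{18}T$, the last term of (7) is at most $\sqrt{\beta ST}$. ∎

### B.4 Proof of Corollary 2

Since $\nu>d$, we can choose $\nu''<\nu'<\nu$ with $3\nu''>2\nu+d$ and $\nu'>\lceil\nu\rceil-1$. A Matérn process $g$ has paths in the Hölder space $C^{\nu'}([0,1]^d)$; see van der Vaart and van Zanten (2011). Its Hölder norm has a finite second moment, by Fernique's theorem.

**Local approximation.** Divide the domain into $S=\lceil T^{1/(2\nu'')}\rceil^d$ equal cubes. On each cube, let $\tilde g(x)$ be the conditional expectation of $g(x)$ given the $m$ partial derivatives of order at most $\lceil\nu\rceil-1$ at the centre. After orthonormalising these derivatives, we have $\tilde g(x)=\langle\theta_{z(x)},s(x)\rangle$ with $\theta_z$ standard Gaussian and $|s(x)|\le1$. The kernel $\tilde k$ of $\tilde g$ therefore satisfies Assumption 1.

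Let $e$ be the remainder of the corresponding Taylor expansion. Then $\mathbb E\|e\|_\infty^2=O(S^{-2\nu'/d})$, and $g-\tilde g=e-\mathbb E[e\mid\theta_z]$ on cube $z$. The conditional expectation is bounded by $|\theta_z|$ times the standard deviation of $e(x)$. Hence

$$\mathbb E\|g-\tilde g\|_\infty^2=O\big(S^{-2\nu'/d}\log(2S)\big)=o(1/T).$$

A Gram matrix of $K\otimes\tilde k$ is bounded above by twice that of $K\otimes k$ plus twice that of the approximation error. For large $T$ and all $n\le T$, the information gain of the approximate model thus satisfies $\tilde\gamma_n\le2\gamma_n+1$.

**Regret in the approximate model.** Run Algorithm 1 for $\tilde k$ with $\beta=2\log(NT)$ and $J=\lceil T^\iota\rceil$, where $\iota>0$ is small and fixed. By Lemma 1(ii), $N\tilde\gamma_{\lceil T/J\rceil}\le T^{(1-\iota)\alpha+o(1)}$. Hence $\Gamma=4\ell\bar\gamma_T$ satisfies (6) for large $T$.

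Because $\nu''>d$, we have $S=o(\sqrt T)$. The last term of (7) is then at most $T^{1/2+d/(6\nu'')+Cm\iota+o(1)}$. Since $d/(6\nu'')<\alpha/2$, this is $o(\sqrt{T\bar\gamma_T})$ when $\iota$ is small enough. The expected regret in the approximate model is therefore at most $C\sqrt{m\ell T\bar\gamma_T\log T}$. By Markov's inequality, the regret exceeds $2/\delta$ times this amount with probability at most $\delta/2$.

**Return to the true model.** In each regime, couple $f=K^{1/2}(g_1,\dots,g_N)^\top$ with $\tilde f=K^{1/2}(\tilde g_1,\dots,\tilde g_N)^\top$. For large $T$, with probability at least $1-\delta/4$, they differ by at most $\delta/(2\sqrt T)$ everywhere and in all regimes. On this event, Lemma 2 shows that the laws of the history are within $\delta/4$ in total variation, and that regrets differ by at most $\sqrt T$. Adding the three probabilities completes the proof. ∎
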